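# Adaptive estimation of a fractional derivative in i.i.d. noise: an $L\log L$ criterion and the size of the remainder

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the derivative of order $-1/2$ in a sequence model with noise $\varepsilon\xi_k$, where the $\xi_k$ are i.i.d. with mean zero and variance one. We prove that some estimator satisfies an oracle inequality with respect to the projection estimators if and only if $\Lambda=\mathbf E\,\xi^2\log^+\xi^2$ is finite. In that case the leading constant can be one, and the smallest possible remainder is $\varepsilon^2(\Lambda+O(\log(2+\Lambda)))$. The lower bound holds for each such noise law, even if the law is known. Unbiased risk minimization attains leading constant one under the same condition, but as $\Lambda\to\infty$ its remainder is asymptotically twice the optimal one.

## 1 Introduction

Consider the sequence model

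$$X_k=\theta_k+\varepsilon\xi_k,\qquad k=1,2,\dots,\tag{1}$$

where $\varepsilon>0$ is known and the $\xi_k$ are independent copies of a random variable $\xi$ with

$$\mathbf E\,\xi=0,\qquad \mathbf E\,\xi^2=1.\tag{2}$$

These assumptions are in force throughout. The vector to be estimated is $v(\theta)=(\theta_k/\sqrt k)_{k\ge1}$, and $\theta$ ranges over all sequences with $v(\theta)\in\ell_2$.

If the $\theta_k$ are the Fourier coefficients of a function, then $v(\theta)$ represents its derivative of order $-1/2$. This derivative appears in Wicksell's problem (Golubev and Levit 1998). For Gaussian $\xi$, Golubev and Enikeeva (2001) found its asymptotic minimax risk on ellipsoids. Enikeeva (2004) then chose the bandwidth of a projection estimator by unbiased risk minimization. She bounded the resulting risk by $(1-\alpha)^{-1}$ times the risk of the best projection estimator plus $C(\alpha)\varepsilon^2$, for each $\alpha\in(0,1)$, and deduced exact minimax adaptivity on Sobolev ellipsoids.

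Her proof uses the fourth moment of $\xi$ and writes a linear noise term as a Wiener process. We ask how far the result can be improved. For which noise laws does any estimator satisfy such an inequality, and how small can the constants be? Both answers depend on the single number

$$\Lambda=\mathbf E\,\xi^2\log^+\xi^2,$$

which is within $1/e$ of the entropy of $\xi^2$.

If $\Lambda=\infty$, no estimator satisfies an oracle inequality, whatever the constants, and Enikeeva's estimator has infinite risk at every $\theta$. If $\Lambda<\infty$, her estimator satisfies one with leading constant one. For large $\Lambda$ its remainder is $(2+o(1))\Lambda\varepsilon^2$. A corrected penalty reduces this to $(1+o(1))\Lambda\varepsilon^2$, and no estimator does better. The risks of the fixed projection estimators are the same for all laws satisfying (2), so the dependence on $\Lambda$ is purely a cost of adaptation.

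Section 2 states the results, including a counterpart for derivatives of higher order, and compares them with earlier work. Three lemmas are proved in Section 3 and the theorems in Section 4.

## 2 Adaptive estimation

Write $H_W=\sum_{k\le W}1/k$, with $H_0=0$. The projection estimator $\widehat v(W)$ has components $X_k/\sqrt k$ for $k\le W$ and zero for $k>W$. Its risk is

$$R(W)=\varepsilon^2H_W+\sum_{k>W}\frac{\theta_k^2}{k}.$$

Fix $N\in\mathbb N\cup\{\infty\}$ and allow the integer bandwidths $1\le W\le N$. The *oracle risk* is $r_N(\theta)=\min_{W\le N}R(W)$. An estimator $\widetilde v$ satisfies an *oracle inequality* with leading constant $K\ge1$ and remainder $\Delta\ge0$ if

$$\mathbf E_\theta\|\widetilde v-v(\theta)\|^2\le K\,r_N(\theta)+\Delta\,\varepsilon^2\qquad\text{for all }\theta.\tag{3}$$

Put

$$T(k)=\mathbf E[\xi^2;\ \xi^2>k],\qquad \Lambda_N=\mathbf E\,\xi^2\log^+\min(\xi^2,N),$$

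so that $\Lambda_\infty=\Lambda$. For $\gamma\in\{0,1\}$ let $\widehat W_\gamma$ be the smallest minimizer over $1\le W\le N$ of

$$U(W)=\sum_{k\le W}\frac{(2-\gamma T(k))\,\varepsilon^2-X_k^2}{k}.\tag{4}$$

A minimizer exists almost surely also for $N=\infty$. Indeed, the strong law and summation by parts give $\sum_{k\le W}\xi_k^2/k\sim H_W$. Since $v(\theta)\in\ell_2$ and $T(k)\to0$, it follows that $U(W)\sim\varepsilon^2H_W$.

For $\gamma=0$ and $N=\infty$ this is Enikeeva's bandwidth. The choice $\gamma=1$ makes the risk estimate biased on purpose. It discounts the part $T(k)$ of the variance that comes from values too rare to be seen reliably among $k$ observations.

**Theorem 1.** *Let $\Lambda_N<\infty$ and $\gamma\in\{0,1\}$. For every $\theta$,*

$$\mathbf E_\theta\|\widehat v(\widehat W_\gamma)-v(\theta)\|^2\le r_N(\theta)+\varepsilon^2\big((2-\gamma)\Lambda_N+\log(1+\Lambda_N)+62\big).$$

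The main result is that the case $\gamma=1$ is optimal up to the logarithmic term.

**Theorem 2.** *Suppose that an estimator, which may depend on the law of $\xi$, satisfies (3) for some $\varepsilon>0$. Then $\Lambda_N<\infty$ and*

$$K+\Delta\ \ge\ \Lambda_N-4\log(1+\Lambda_N)-10.$$

No regularity of the law is needed: it may be discrete or singular. The factor two in the case $\gamma=0$ is also exact.

**Theorem 3.** *There is an absolute constant $C$ such that, if $\Lambda_N<\infty$,*

$$\sup_\theta\Big(\mathbf E_\theta\|\widehat v(\widehat W_0)-v(\theta)\|^2-r_N(\theta)\Big)\ge\varepsilon^2\big(2\Lambda_N-C\sqrt{\Lambda_N}\big).$$

*If $N=\infty$ and $\Lambda=\infty$, the risk of $\widehat v(\widehat W_0)$ is infinite at every $\theta$.*

For the derivative of order $\nu>-1/2$, take $v_k=k^\nu\theta_k$, estimate it by $k^\nu X_k$ for $k\le W$, and replace the weights $1/k$ by $k^{2\nu}$ in $R$ and $U$. The logarithmic condition then becomes a power moment.

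**Theorem 4.** *Let $\nu>-1/2$ and $N=\infty$.*

*(a) If $\mathbf E|\xi|^{4\nu+4}<\infty$, then $\widehat v(\widehat W_0)$ satisfies (3) for every $K>1$, with $\Delta$ depending only on $K$, $\nu$ and the law of $\xi$.*

*(b) If $\mathbf E|\xi|^{4\nu+4}=\infty$, its risk at $\theta=0$ is infinite. If in addition $\xi$ has a unimodal density, no estimator satisfies (3) with finite $K$ and $\Delta$.*

The proofs are in Section 4. The next two remarks concern the order $-1/2$.

**Remark 1.** Let $\Lambda_N<\infty$. The best remainder for $K=1$ and the best leading constant for $\Delta=0$ are both $\Lambda_N+O(\log(2+\Lambda_N))$, uniformly in $N$ and in the noise law.

*Proof.* Combine Theorems 1 and 2 with $r_N(\theta)\ge\varepsilon^2$. $\square$

For example, if $\xi=\pm\sqrt q$ with probability $1/(2q)$ each and $\xi=0$ otherwise, then $\Lambda=\log q$. If $\xi$ has a density of order $|x|^{-3}(\log|x|)^{-2}$ at infinity, the best remainder grows like $\log\log N$.

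**Remark 2.** Minimax adaptivity survives even when $\Lambda=\infty$. Let $\Theta_\beta=\{\theta:\sum(\pi k)^{2\beta}\theta_k^2\le P\}$ with $\beta,P>0$, and take $N=\lceil\varepsilon^{-2}\rceil$. For every fixed law satisfying (2), the minimax risk on $\Theta_\beta$ and the maximal risk of $\widehat v(\widehat W_0)$ on $\Theta_\beta$ both equal

$$\frac{1+o(1)}{2\beta+1}\,\varepsilon^2\log\varepsilon^{-2},\qquad\varepsilon\to0.$$

*Proof.* Dominated convergence gives $\Lambda_N=o(\log N)$. For $W=\lceil\varepsilon^{-2/(2\beta+1)}\rceil$ we have $R(W)\le\varepsilon^2(\log W+O(1))$ on $\Theta_\beta$. The upper bound follows from Theorem 1.

For the lower bound fix $h>a>0$. Let $\theta_1,\dots,\theta_n$ be independent and uniform on $[-h\varepsilon,h\varepsilon]$, and let the other coordinates vanish. This prior is supported by $\Theta_\beta$ for some $n\asymp\varepsilon^{-2/(2\beta+1)}$. Its Bayes risk is $\varepsilon^2H_n$ times

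$$\frac1{2h}\int\inf_{d\in\mathbb R}\mathbf E\big[(\xi-d)^2;\,|x-\xi|\le h\big]\,dx\ \ge\ \frac{h-a}{h}\inf_{d\in\mathbb R}\mathbf E\big[(\xi-d)^2;\,|\xi|\le a\big].$$

The right side tends to one as $h\to\infty$ and then $a\to\infty$. $\square$

Unbiased risk minimization is due to Mallows (1973) and Akaike (1973). Oracle inequalities for Gaussian or light-tailed noise were proved by Kneip (1994), Birgé and Massart (2001), and Cavalier, Golubev, Picard and Tsybakov (2002). For Gaussian noise with equal variances, Bellec and Yang (2020) obtained leading constant one and a bounded remainder by aggregating ordered smoothers.

The results under moment assumptions known to us concern direct regression, which corresponds to $\nu=0$. Li (1987) proved asymptotic optimality of $C_p$ for nested models under eight moments; see also Polyak and Tsybakov (1990). Baraud (2000) gave risk bounds under more than four moments. Galtchouk and Pergamenshchikov (2009) used four moments, with a remainder that depends on the number of candidates. These are sufficient conditions, and we know of no earlier moment condition shown to be necessary for all estimators.

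Our proofs use two classical ideas. The first is Kolmogorov's truncation at level $k$; the role of $L\log L$ in maximal inequalities for i.i.d. sums is well known (Burkholder 1962). The second is that a bound on the maximal risk limits how well one can do near a point (Bickel 1983; Brown and Low 1996). Lemma 2 is a form of this principle that needs no likelihood ratio.

## 3 Auxiliary tools

Define

$$\tau(W)=\sum_{k\le W}\frac{T(k)}k,\qquad J(W)=\sum_{k\le W}\frac{\xi_k^2\mathbf 1\{\xi_k^2>k\}}k,$$

$$M(W)=\sum_{k\le W}\frac{\xi_k^2\mathbf 1\{\xi_k^2\le k\}-1+T(k)}k .$$

Then $M$ is a centred martingale and

$$\sum_{k\le W}\frac{\xi_k^2-1}k=M(W)+J(W)-\tau(W).\tag{5}$$

Put $M^*=\sup_W|M(W)|$. For $\ell\ge1$ let

$$J_\ell=\sum_{k\le N}\frac{\xi_k^2\mathbf 1\{k<\xi_k^2\le\ell k\}}k,\qquad \kappa_\ell=\sup\{k\le N:\ \xi_k^2>\ell k\},$$

where $\sup\emptyset=0$.

**Lemma 1.** *We have $\Lambda_N\le\tau(N)=\mathbf EJ(N)\le1+\Lambda_N$ and $\mathbf EM^*\le2\sqrt2$. Moreover,*

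$$\mathbf EJ_\ell\le1+\log\ell,\qquad \operatorname{Var}J_\ell\le2\ell,\qquad \mathbf P(\kappa_\ell>0)\le\frac1\ell,\qquad \mathbf EH_{\kappa_\ell}\le\frac{1+\Lambda_N}\ell .$$

*Proof.* Let $n$ be the number of positive integers $k\le N$ with $k<\xi^2$. Then $\tau(N)=\mathbf E\,\xi^2H_n$, and the first claim follows from $\log(n+1)\le H_n\le1+\log^+n$. In the same way,

$$\mathbf EJ_\ell\le\mathbf E\,\xi^2\sum_{\xi^2/\ell\le k<\xi^2}\frac1k\le1+\log\ell .$$

Since $\sum_{k\ge y}k^{-2}\le2/y$ for $y>0$,

$$\sum_k k^{-2}\,\mathbf E[\xi^4;\ \xi^2\le\ell k]\le2\ell\,\mathbf E\,\xi^2=2\ell .$$

This bounds $\operatorname{Var}J_\ell$. With $\ell=1$ it gives $\mathbf EM(W)^2\le2$, and Doob's inequality bounds $\mathbf EM^*$.

Finally, $\sum_k\mathbf P(\xi^2>\ell k)\le1/\ell$, and

$$\mathbf EH_{\kappa_\ell}\le\sum_{k\le N}H_k\,\mathbf P(\xi^2>\ell k)\le\mathbf E\,\frac{\xi^2}\ell\big(1+\log^+\min(\xi^2,N)\big).\qquad\square$$

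The next lemma says that an estimator with bounded risk must follow a large observation, even when that observation is pure noise.

**Lemma 2.** *Let $Y$ be a random element independent of $\xi$, let $B\ge1$, and let $d$ be a measurable function such that*

$$\mathbf E\big(d(a+\xi,Y)-a\big)^2\le B\qquad\text{for all }a\in\mathbb R .$$

*(a) If $\vartheta$ is uniform on $[-\delta,\delta]$, where $0<\delta\le1$, and is independent of $(\xi,Y)$, then*

$$\mathbf E\big(d(\vartheta+\xi,Y)-\vartheta\big)^2\ge\mathbf E\big(|\xi|-4\sqrt{B/\delta}\,\big)_+^2 .$$

*(b) If $\xi$ has a unimodal density $f$ with mode $x_0$, then*

$$\mathbf E\,d(\xi,Y)^2\ge\mathbf E\big(|\xi|-|x_0|-2-6\sqrt B\,\big)_+^2 .$$

*Proof.* Let $\psi(x)=\mathbf E(d(x,Y)-x)^2$. Then $\mathbf E\psi(a+\xi)\le2B+2\le4B$ for every $a$. Integrate over $a\in[z-3,z+3]$ and use $\mathbf P(|\xi|\le2)\ge3/4$. This gives

$$\int_{z-1}^{z+1}\psi(x)\,dx\le32B\qquad\text{for every }z.\tag{6}$$

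(a) By (6), $\mathbf E(d(\vartheta+z,Y)-\vartheta-z)^2\le16B/\delta$ for every $z$. Minkowski's inequality yields

$$\mathbf E\big(d(\vartheta+z,Y)-\vartheta\big)^2\ge\big(|z|-4\sqrt{B/\delta}\,\big)_+^2 .$$

Now integrate in $z$ with respect to the law of $\xi$.

(b) For an integer $n\ge|x_0|$, (6) and Minkowski's inequality give

$$\int_n^{n+1}\mathbf E\,d(x,Y)^2\,dx\ge(n-6\sqrt B)_+^2 .$$

On $(n,n+1)$ we have $f\ge\mathbf P(n+1\le\xi<n+2)$. Summing over $n$,

$$\mathbf E[d(\xi,Y)^2;\ \xi>0]\ge\mathbf E\big(\xi-|x_0|-2-6\sqrt B\big)_+^2 .$$

The negative half-line is treated in the same way. $\square$

**Lemma 3.** *For $A\ge1$ and every positive integer $n$,*

$$\sum_{k\le n}\frac1k\,\mathbf E\big(|\xi|-\sqrt{Ak}\,H_k\big)_+^2\ge\Lambda_n-2\log(1+\Lambda_n)-\log A-4 .$$

*Proof.* Put $y=\xi^2$, $z=\min(y,n)$, $u=1+\log^+z$ and $m=\lfloor z/(Au^2)\rfloor$. Then $m\le n$, and $H_k\le u$ for $k\le m$. We use $(\sqrt y-t)_+^2\ge y-2t\sqrt y$ and $\sum_{k\le m}k^{-1/2}\le2\sqrt m$ to get

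$$\sum_{k\le m}\frac{(\sqrt y-\sqrt{Ak}H_k)_+^2}k\ge yH_m-4u\sqrt{Amy}\ge y(H_m-4).$$

Also $H_m\ge\log(m+1)\ge\log^+z-\log A-2\log u$. Both bounds remain true for $m=0$. Take expectations. Jensen's inequality for the probability measure $\xi^2\,d\mathbf P$ gives $\mathbf E\,y\log u\le\log(1+\Lambda_n)$, which completes the proof. $\square$

## 4 Proof of the main results

By scaling we take $\varepsilon=1$. Let $L(W)=\|\widehat v(W)-v(\theta)\|^2$. By (4) and (5),

$$L(W)=R(W)-\tau(W)+M(W)+J(W),\tag{7}$$

$$U(W)=R(W)-\|v(\theta)\|^2+(1-\gamma)\tau(W)-M(W)-J(W)-2\sum_{k\le W}\frac{\theta_k\xi_k}k.\tag{8}$$

Write $\widehat W$ for $\widehat W_\gamma$. Since it minimizes $U$,

$$\sum_{\widehat W<k\le n}\frac{X_k^2}k\le2\,(H_n-H_{\widehat W})\qquad\text{whenever }\widehat W\le n\le N.\tag{9}$$

**Proof of Theorem 1.** We may assume $N<\infty$. Indeed, almost surely the minimizers for all large finite $N$ coincide with the one for $N=\infty$, so that case follows from Fatou's lemma. Let $W^*$ minimize $R$ over $1\le W\le N$.

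*Step 1: removing the large coefficients.* Let $I_i=\{k\le N:\ 2^i\le k<2^{i+1}\}$, so that $\sum_{I_i}1/k\le1$. Let $j$ be the largest $i\ge1$ with

$$\sum_{k\in I_i}\frac{\theta_k^2}k>6(i+1),$$

and let $j=0$ if there is none. Put $m=2^j$ and $m'=\max I_j$. Then $H_{m-1}\le j$ and $H_{m'}\le j+1$. Also

$$\sum_{m'<k\le N}\frac{\theta_k^2}{k^2}\le6\sum_{i\ge1}(i+1)2^{-i}=18 .$$

By Doob's inequality,

$$Z^*=\max_{m'\le W\le N}\Big|\sum_{m'<k\le W}\frac{\theta_k\xi_k}k\Big|\qquad\text{satisfies}\qquad\mathbf EZ^*\le6\sqrt2 .$$

We have $W^*\ge m$, since otherwise $j\ge1$ and $R(m')-R(W^*)<(j+1)-6(j+1)<0$. Hence $\overline W=\max(W^*,m')$ satisfies $R(\overline W)\le r_N(\theta)+1$.

Next put $\widetilde W=\max(\widehat W,m')$ and $G=H_{\widetilde W}-H_{\widehat W}$. Let $\zeta=\sum_{I_j}\xi_k^2/k$ and $\Omega=\{\zeta>j+1\}$. The event $\Omega$ has probability at most $1/(j+1)$ and is independent of $\xi_1,\dots,\xi_{m-1}$.

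If $\widehat W<m$, then (9) and $\theta_k^2\le2X_k^2+2\xi_k^2$ give $6(j+1)<4(j+1)+2\zeta$, so $\Omega$ occurs. Therefore $G\le1+j\mathbf 1_\Omega$. Using (9) again,

$$L(\widehat W)-L(\widetilde W)=\sum_{\widehat W<k\le\widetilde W}\frac{\theta_k^2-\xi_k^2}k\le4G+\zeta+\mathbf 1_\Omega\sum_{k<m}\frac{\xi_k^2}k .$$

Taking expectations,

$$\mathbf EG\le2,\qquad \mathbf EL(\widehat W)\le\mathbf EL(\widetilde W)+10.\tag{10}$$

*Step 2: comparison with a random bandwidth.* Let $\ell=1+\Lambda_N$ and $W'=\max(\overline W,\kappa_\ell)$. This bandwidth includes every index with $\xi_k^2>\ell k$, so

$$J(\widetilde W)-J(W')\le J_\ell,\qquad R(W')\le r_N(\theta)+1+H_{\kappa_\ell}.$$

Moreover $U(\widetilde W)\le U(\widehat W)+2G\le U(W')+2G$. Both $\widetilde W$ and $W'$ are at least $m'$, so (8) gives

$$R(\widetilde W)\le R(W')+(1-\gamma)\tau(N)+J_\ell+2M^*+4Z^*+2G .$$

Together with (7), this yields

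$$L(\widetilde W)\le r_N(\theta)+1+H_{\kappa_\ell}+(1-\gamma)\tau(N)+J(N)+J_\ell+3M^*+4Z^*+2G .$$

By Lemma 1 and (10),

$$\mathbf EL(\widehat W)\le r_N(\theta)+(2-\gamma)(1+\Lambda_N)+\log\ell+17+30\sqrt2 .$$

Since $19+30\sqrt2<62$, the proof is complete. $\square$

**Proof of Theorem 2.** Put $D=K+\Delta\ge1$ and fix a finite $n\le N$. Let $\theta_1,\dots,\theta_n$ be independent, with $\theta_k$ uniform on $[-\delta_k,\delta_k]$, where

$$\delta_k=\frac1{\sqrt D\,H_k},$$

and let $\theta_k=0$ for $k>n$. This small random signal prevents the estimator from recognizing large noise values by their exact position.

For $k\ge2$ we have $1/(kH_k^2)\le1/H_{k-1}-1/H_k$, so $\sum_k\delta_k^2/k\le2/D$. Using the bandwidth $W=1$ in (3), we see that the risk of $\widetilde v$ is at most $D+2$ on the support of the prior.

Now fix $k\le n$ and replace $\theta_k$ by an arbitrary number $a$, leaving the other coordinates as they are. Using $W=k$ in (3), the risk is at most

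$$K(H_k+2/D)+\Delta\le3DH_k .$$

Let $Y$ consist of the observations $X_i$, $i\ne k$, drawn under the prior, together with any randomization used by the estimator. Then $d=\sqrt k\,\widetilde v_k$ satisfies the assumption of Lemma 2 with $B=3DkH_k$. Apply part (a) with $\delta=\delta_k$, divide by $k$ and sum. This gives

$$D+2\ge\sum_{k\le n}\frac1k\,\mathbf E\big(|\xi|-\sqrt{Ak}\,H_k\big)_+^2,\qquad A=48D^{3/2}.$$

By Lemma 3 and $\log48<4$,

$$D+\tfrac32\log D\ge\Lambda_n-2\log(1+\Lambda_n)-10 .$$

If $D\le1+\Lambda_n$, this implies $D\ge\Lambda_n-4\log(1+\Lambda_n)-10$. If $D>1+\Lambda_n$, the same inequality is trivial. Take $n=N$, or let $n\to\infty$ if $N=\infty$. Since $\Lambda_n\uparrow\Lambda_N$, both assertions follow. $\square$

**Proof of Theorem 3.** By (9), the inequality $X_k^2>2kH_k$ with $k\le N$ forces $\widehat W\ge k$. This inequality holds if $\theta_k^2\le2k$ and $|\xi_k|>3\sqrt kH_k$. Hence

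$$\mathbf EJ(\widehat W)\ge\sum_{k\le N:\ \theta_k^2\le2k}\frac1k\,\mathbf E\big(|\xi|-3\sqrt kH_k\big)_+^2.\tag{11}$$

For any $\theta$ with $v(\theta)\in\ell_2$, only finitely many $k$ have $\theta_k^2>2k$. If $N=\infty$ and $\Lambda=\infty$, the right side of (11) is therefore infinite by Lemma 3. As $L\ge J$, this proves the second assertion.

Now let $\Lambda_N<\infty$ and put $g=\sqrt{\Lambda_N}$. Below, $C$ denotes absolute constants. At $\theta=0$ the risk is at least $1=r_N(0)$, so we may assume that $g$ exceeds a large absolute constant.

Choose a finite $n\le N$ with $\tau(n)\ge\Lambda_N-1$, and let $m$ be the least integer with $H_m\ge g$. Then $H_m\le g+1<\tau(n)\le H_n$, so $m<n$. Set

$$\theta_k=\sqrt{1+T(k)}\quad\text{for }m<k\le n,\qquad\theta_k=0\quad\text{otherwise}.$$

Then $r_N(\theta)\le R(n)=H_n$. By Doob's inequality, $Z=\sup_W|\sum_{k\le W}\theta_k\xi_k/k|$ has $\mathbf EZ\le C$.

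We first show that $\widehat W$ usually misses the whole signal. For $W\ge m$, (5) gives

$$U(W)\ge\sum_{k\le W}\frac{1+T(k)-\theta_k^2}k-M^*-J(N)-2Z\ge g-M^*-J(N)-2Z .$$

On the other hand $U(1)\le2$, and $J(N)=J_g$ when $\kappa_g=0$. Lemma 1 with the inequalities of Markov and Chebyshev gives

$$\mathbf P(\widehat W\ge m)\le\mathbf P(M^*+2Z\ge g/2-2)+\mathbf P(\kappa_g>0)+\mathbf P(J_g\ge g/2)\le C/g .$$

For $W<m$, the bound $\tau(m)\le H_m$ gives $R(W)-\tau(W)\ge H_n+\tau(n)-3H_m$. For every $W\le N$ we have $R(W)-\tau(W)\ge H_n-H_m-\tau(N)$. Consequently

$$\mathbf E\big[R(\widehat W)-\tau(\widehat W)\big]\ge H_n+\tau(n)-3H_m-2\tau(N)\,\mathbf P(\widehat W\ge m)\ge r_N(\theta)+\Lambda_N-Cg .$$

Large noise values contribute a second $\Lambda_N$: by (11) and Lemma 3 with $A=9$, we have $\mathbf EJ(\widehat W)\ge\Lambda_N-Cg$. Substituting both bounds in (7) and using $\mathbf EM^*\le2\sqrt2$ proves the theorem. $\square$

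**Proof of Theorem 4.** Put $s=2\nu$, $w_k=k^s$ and $S_W=\sum_{k\le W}w_k\asymp W^{s+1}$. Constants may now depend on $\nu$ and on the noise law, but not on $\theta$. The minimizer $\widehat W$ exists by the argument of Section 2.

(a) We use the following case of a theorem of Chow (1988). Let $\eta_k$ be i.i.d. and centred, with $\mathbf E|\eta_1|^q<\infty$ for some $q>1$, and let $P_n=\max_{i\le n}|\eta_1+\dots+\eta_i|$. Then

$$\sum_n n^{q-3}\,\mathbf E(P_n-\delta n)_+<\infty\qquad\text{for every }\delta>0 .$$

Take $q=s+2$. Grouping the terms dyadically gives $\sum_j2^{js}\mathbf E(P_{2^j}-\delta2^j)_+<\infty$ for every $\delta>0$. By summation by parts, the partial sums of $w_k\eta_k$ within the block $2^{j-1}<k\le2^j$ are at most $C2^{js}P_{2^j}$ in absolute value. Adding the blocks and taking $\delta$ small, we obtain

$$\mathbf E\sup_W\Big(\Big|\sum_{k\le W}w_k\eta_k\Big|-\rho S_W\Big)_+<\infty\qquad\text{for every }\rho>0.\tag{12}$$

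Fix $\rho\in(0,1/8)$. The letter $V$ will denote nonnegative random variables that do not depend on $W$ and whose means are bounded uniformly in $\theta$. By (12), $Q(W)=\sum_{k\le W}w_k(\xi_k^2-1)$ satisfies $|Q(W)|\le\rho R(W)+V$.

Let $W^*$ minimize $R$. For a given $W$ put

$$m=\max(W,W^*),\qquad I=\{k:\ \min(W,W^*)<k\le m\},\qquad a=\sum_Iw_k\theta_k^2 .$$

Then $a+S_m\le2R(W)$. By truncation and centring write $\xi=\xi'+\xi''$, where $\xi'$ is bounded and centred and $\mathbf E\xi''^2\le\rho^2$. Applying (12) to $\xi_k''^2-\mathbf E\xi''^2$ gives

$$2\Big|\sum_Iw_k\theta_k\xi_k''\Big|\le\rho a+\frac1\rho\sum_{k\le m}w_k\xi_k''^2\le\rho a+2\rho S_m+V .$$

Let $\overline w_m=\max_{k\le m}w_k$. Hoeffding's inequality gives a constant $c>0$, depending on $\rho$, such that for $x\ge0$

$$\mathbf P\Big(2\Big|\sum_Iw_k\theta_k\xi_k'\Big|>\rho a+\rho S_m+x\Big)\le2\exp\big(-c(\rho S_m+x)/\overline w_m\big).$$

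Integrate in $x$ and sum over $W$. Each $m$ arises from at most $m$ values of $W$, and $S_m/\overline w_m$ grows as a positive power of $m$. The sum is therefore bounded uniformly in $\theta$. Combining the two parts,

$$2\Big|\sum_Iw_k\theta_k\xi_k\Big|\le6\rho R(W)+V\qquad\text{for all }W .$$

Now $U(\widehat W)\le U(W^*)$ gives $R(\widehat W)\le R(W^*)+8\rho R(\widehat W)+V$. Since $L=R+Q$,

$$L(\widehat W)\le\frac{1+\rho}{1-8\rho}R(W^*)+V .$$

Taking $\rho$ small proves (a).

(b) For each $C>0$, the sum $\sum_kk^s(|x|-C\sqrt k)_+^2$ is of order $|x|^{2s+4}$ as $|x|\to\infty$. Hence

$$\sum_kw_k\,\mathbf E\big(|\xi|-C\sqrt k\big)_+^2=\infty\qquad\text{for every }C>0.\tag{13}$$

At $\theta=0$, the inequality $\xi_k^2>2S_k/w_k$ forces $\widehat W\ge k$. Since $S_k/w_k=O(k)$, the risk of $\widehat v(\widehat W_0)$ is infinite by (13).

Finally, suppose that $\xi$ has a unimodal density and that $\widetilde v$ satisfies (3). Apply (3) with $W=k$ to the sequences $\theta$ that vanish outside coordinate $k$. This shows that $d=k^{-\nu}\widetilde v_k$ satisfies the assumption of Lemma 2 with $Y=(\xi_i)_{i\ne k}$ and $B=O(k)$. By part (b) of that lemma and (13), the risk of $\widetilde v$ at $\theta=0$ is infinite. This contradicts (3). $\square$

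**Concluding Remarks.** At order $-1/2$ the lower bound holds for every law because a signal of size $\varepsilon/\log k$ blurs the noise at bounded cost to the oracle. At higher orders such a signal is too expensive, which is why Theorem 4(b) assumes a unimodal density. We have not found the criterion for irregular laws at those orders. We have also not determined the second term of the optimal remainder at order $-1/2$; Theorems 1 and 2 show only that it is $O(\log(2+\Lambda))$.
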